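\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof and a Correction of the Regret Bound for All Sample Transfer UCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regret bound that Rahul and Katewa stated, for every exploration parameter $\alpha>1$, for a UCB algorithm that reuses reward samples across episodes. We give a short proof that rests on one maximal inequality and one threshold. For $\alpha\ge2$ it yields exactly their bound. No proof can cover every $\alpha>1$, because we show that the stated bound is false when $\alpha$ is close to $1$. For $1<\alpha<2$, our proof keeps their logarithmic term and gives a per-episode constant of order $(\alpha-1)^{-5/2}$. This order is the best possible.
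\end{abstract}

\section{INTRODUCTION}

In a Multi-armed Bandit (MAB) problem, an agent repeatedly chooses among arms whose reward distributions are unknown \cite{bcb,ls}. If the agent faces a sequence of similar problems, called episodes, then old samples can spare it much of the exploration in each new episode. Rahul and Katewa \cite{rk} designed All Sample Transfer UCB (AST-UCB), a variant of UCB \cite{acf}, for this purpose. Their main theorem bounds its regret by a logarithmic term that does not grow with the number of episodes, plus the cost of $\frac{\alpha+3}{\alpha-1}$ pulls of each sub-optimal arm per episode. Here $\alpha>1$ is the exploration parameter.

In this paper, we look for a simple proof of that theorem. The proof in \cite{rk} applies concentration inequalities for a fixed number of samples to averages whose sample sizes are chosen by the algorithm. This step is not justified, and the theorem turns out to be false for $\alpha$ near $1$. We therefore cannot prove it over its entire stated range. We prove it unchanged for $\alpha\ge2$, and for $1<\alpha<2$ we change only the per-episode constant.

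\noindent\textbf{Related Work:} We know of no proof of this bound other than the argument of Rahul and Katewa. Their later paper \cite{rk2} treats a different algorithm and assumes $\alpha>2$. Wang, Zhang and Chaudhuri \cite{wzc} handle pooled samples at random times for Thompson sampling, with unspecified constants. For ordinary UCB, a union bound over the sample size suffices when $\alpha>2$, and peeling reaches all $\alpha>1$ \cite{bcb,bubeck}.

Our tools come from this literature. Splitting the pulls at a threshold just below the best mean, and the count in Lemma~\ref{lem:count}, follow \cite[Ch.~8]{ls}. Lemma~\ref{lem:line} is a classical line-crossing inequality (see \cite{howard1}), and Lemma~\ref{lem:peel} is peeling with linear boundaries, as in \cite{howard2}. What we add is a way to charge the errors of the pooled estimate once for the whole run. Our counterexample uses the instance and the starvation mechanism with which Salomon, Audibert and El Alaoui \cite{sae} studied UCB for $\alpha<1$. It needs a square-root boundary crossing estimate, whose Gaussian form is well known (see \cite{siegmund,rz}). We prove the version that we use.

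Our contributions are the following.\\
(i) We prove the bound of \cite{rk}, with its exact constants, for all $\alpha\ge2$.\\
(ii) The same proof covers $1<\alpha<2$, with the per-episode constant $1+14(\alpha-1)^{-5/2}$.\\
(iii) We show that this constant is optimal up to an absolute factor, which disproves the original statement for $\alpha$ near $1$.

\noindent\textbf{Notations:} We write $[m]=\{1,\dots,m\}$ and $y_+=\max\{y,0\}$. Logarithms are natural. Throughout,
\[
\eta\triangleq\alpha-1,\qquad h_s\triangleq\sqrt{\tfrac{\alpha}{2}\log s}.
\]

\section{PRELIMINARIES AND PROBLEM STATEMENT}

There are $K\ge2$ arms and $J$ episodes, each of length $n\ge K$. Episode $j$ consists of the times $(j-1)n+1,\dots,jn$. At time $t$ the agent pulls an arm $I_t$. A pull of arm $k$ in episode $j$ returns a reward in $[0,1]$, drawn independently of the past from a fixed distribution with mean $\mu_k^j$. Up to and including time $t$, arm $k$ has been pulled $N_k^j(t)$ times in episode $j$, and $S_k(t)$ times in total.

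Let $\mu_*^j=\max_k\mu_k^j$ and $\Delta_k^j=\mu_*^j-\mu_k^j$. Let $\Delta_k^{\max}$ be the largest of the gaps $\Delta_k^1,\dots,\Delta_k^J$, and let $\Delta_k^{\min}$ be the smallest positive one ($\infty$ if there is none). The pseudo-regret satisfies
\begin{equation}\label{eq:regret}
R_J\triangleq\sum_{j=1}^J\sum_{k=1}^K\Delta_k^j\,\E[N_k^j(jn)]\le\sum_{k=1}^K\Delta_k^{\max}\,\E[S_k(Jn)].
\end{equation}
We work under the hypotheses of \cite[Theorem 1]{rk}.

\begin{assumption}\label{as}
The agent knows a number $\epsilon$ with $0\le\epsilon<\frac12\min_k\Delta_k^{\min}$ such that $|\mu_k^i-\mu_k^j|\le\epsilon$ for all $k\in[K]$ and $i,j\in[J]$.
\end{assumption}

The gaps of an arm in two episodes differ by at most $2\epsilon<\Delta_k^{\min}$. Hence each arm is either optimal in every episode or sub-optimal in every episode. We fix an optimal arm and denote it by $*$. For a sub-optimal arm $k$, put
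\[
H_k\triangleq\min\bigg\{\sum_{j=1}^J\frac1{(\Delta_k^j)^2},\ \frac1{(\Delta_k^{\min}-2\epsilon)^2}\bigg\}.
\]
The problem is to find a constant $C$, depending only on $\alpha$, for which AST-UCB always satisfies
\begin{equation}\label{eq:bound}
R_J\le\sum_{k:\,\Delta_k^{\max}>0}\Delta_k^{\max}\big[\,2\alpha H_k\log n+JC\,\big].
\end{equation}
Theorem 1 of \cite{rk} is the assertion that $C=\frac{\alpha+3}{\alpha-1}$ works for every $\alpha>1$.

\section{AST-UCB AND ITS ESTIMATES}

We first recall the algorithm, and then bound how often its estimates deviate.

\subsection{The Algorithm \cite{rk}}

Every episode begins with one pull of each arm. Consider a time $t=(j-1)n+s$ with $K\le s<n$, and omit the argument $t$. Let $\hat\mu_{1k}$ be the average reward of arm $k$ in the current episode, and $\hat\mu_{2k}$ its average over all episodes so far. The \emph{local} and \emph{pooled} indices of arm $k$ are
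\[
q_{1k}=\hat\mu_{1k}+\frac{h_s}{\sqrt{N_k^j}},\qquad
q_{2k}=\hat\mu_{2k}+\frac{h_s}{\sqrt{S_k}}+\frac{S_k-N_k^j}{S_k}\,\epsilon .
\]
The next arm $I_{t+1}$ maximizes $q_k=\min\{q_{1k},q_{2k}\}$, with ties broken arbitrarily. We call this choice \emph{decision $(j,s)$}.

The noise of a pull is its reward minus its mean. Let $M_k^j(t)$ and $M_k(t)$ be the total noise of the pulls counted by $N_k^j(t)$ and $S_k(t)$, respectively. Each of the $S_k-N_k^j$ old samples has mean within $\epsilon$ of $\mu_k^j$, so
\begin{equation}\label{eq:index}
q_{1k}=\mu_k^j+\frac{M_k^j}{N_k^j}+\frac{h_s}{\sqrt{N_k^j}},\qquad
0\le q_{2k}-\Big(\mu_k^j+\frac{M_k}{S_k}+\frac{h_s}{\sqrt{S_k}}\Big)\le2\epsilon .
\end{equation}

\subsection{Deviations of the Estimates}

We treat both estimates at once. A \emph{record} $(N,M)$ is one of the processes $(N_k^j,\pm M_k^j)$, observed during episode $j$, or $(S_k,\pm M_k)$, observed during the whole run.

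\begin{lemma}\label{lem:line}
For every record and all $a,b>0$,
\[
\Pr\{M(t)\ge a+bN(t)\text{ for some }t\}\le e^{-8ab}.
\]
\end{lemma}
\begin{proof}
Hoeffding's lemma \cite{hoeffding} states that $\E[e^{\lambda X}]\le e^{\lambda^2/8}$ if $X$ has mean zero and lies in an interval of length one. Each arm is chosen before its reward is drawn. Taking $\lambda=8b$, we see that $e^{8b(M-bN)}$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it reaches $e^{8ab}$ with probability at most $e^{-8ab}$.
\end{proof}

\begin{lemma}\label{lem:count}
For a record, $\gamma>0$ and real $h$, let $Z(\gamma,h)$ be the number of integers $m\ge1$ such that, at some time, $N=m$ and $M\ge\gamma m+h\sqrt m$. Then for $h>0$,
\[
\text{(a)}\ \ \E[Z(\gamma,-h)]\le\frac{1.5h^2+1.29}{\gamma^2},\qquad
\text{(b)}\ \ \E[Z(\gamma,h)]\le\frac{e^{-2h^2}}{8h^2\gamma^2}.
\]
\end{lemma}
\begin{proof}
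For $y>0$, Lemma~\ref{lem:line} with $a=bm=y\sqrt m/2$ gives
\begin{equation}\label{eq:fixed}
\Pr\{N=m\text{ and }M\ge y\sqrt m\text{ at some time}\}\le e^{-2y^2}.
\end{equation}
We sum over $m$ and bound the sum, whose terms are nonincreasing, by an integral:
\[
\E[Z(\gamma,\pm h)]\le\sum_{m\ge1}e^{-2(\gamma\sqrt m\pm h)_+^2}\le\frac1{\gamma^2}\int_0^\infty2y\,e^{-2(y\pm h)_+^2}\,dy .
\]
With the minus sign, the integral equals $h^2+h\sqrt{\pi/2}+\frac12\le\frac32h^2+\frac\pi4+\frac12$, which gives (a). With the plus sign, it is at most $e^{-2h^2}\int_0^\infty2ye^{-4hy}dy$, which gives (b).
\end{proof}

\begin{lemma}\label{lem:peel}
For a record, let $F$ be the number of integers $s\ge2$ such that, at some time, $1\le N\le s-1$ and $M\ge h_s\sqrt N$. Then
\[
\E[F]\le f(\alpha)\triangleq2\max\{\eta^{-1},\eta^{-5/2}\}.
\]
\end{lemma}
\begin{proof}
For $\alpha\ge3$, \eqref{eq:fixed} already gives $\E[F]\le\sum_{s\ge2}s^{1-\alpha}\le\frac1{\alpha-2}\le\frac2\eta$. To cover every $\alpha>1$, we replace the square root by its chords. Let $v=\min\{1,\sqrt\eta\}$, and set
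\[
\rho=\frac{3+v}{3-v}\ge e^{2v/3},\qquad
\beta=\frac{4\alpha\rho}{(1+\rho)^2}=\alpha-\frac{\alpha v^2}{9}\ge1+\frac{7\eta}9,
\]
where we used $\alpha v^2\le2\eta$. If $\rho^i\le\sqrt N<\rho^{i+1}$ for an integer $i\ge0$, then $(1+\rho)\sqrt N\ge\rho^{i+1}+N\rho^{-i}$. By Lemma~\ref{lem:line}, the probability that $M\ge h_s\sqrt N$ for some such $N$ is at most $e^{-8h_s^2\rho/(1+\rho)^2}=s^{-\beta}$. These values of $N$ matter only if $s\ge\rho^{2i}+1$. Since $\eta v\ge v^3$, we obtain
\[
\E[F]\le\sum_{i\ge0}\int_{\rho^{2i}}^\infty\frac{dx}{x^\beta}
=\frac1{(\beta-1)(1-\rho^{-2(\beta-1)})}\le\frac9{7\eta\,(1-e^{-28v^3/27})}.
\]
By concavity, $1-e^{-28v^3/27}\ge(1-e^{-28/27})v^3\ge\frac9{14}v^3$. Thus $\E[F]\le2/(\eta v^3)=f(\alpha)$.
\end{proof}

\section{REGRET ANALYSIS}

We now state the regret bound and compare it with the one in \cite{rk}.

\begin{theorem}\label{thm:upper}
Let $\alpha>1$. Under Assumption~\ref{as}, AST-UCB satisfies \eqref{eq:bound} with
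\[
C=C(\alpha)\triangleq\begin{cases}\dfrac{\alpha+3}{\alpha-1},&\alpha\ge2,\\[2ex]1+\dfrac{14}{(\alpha-1)^{5/2}},&1<\alpha<2.\end{cases}
\]
\end{theorem}
\begin{proof}
The argument is given in the Appendix.
\end{proof}

We make three remarks. First, for $\alpha\ge2$ this is exactly \cite[Theorem 1]{rk}. The range includes the usual UCB1 choice $\alpha=4$.

Second, the proof needs no two-sided confidence intervals. The argument in \cite{rk} derives five conditions by contradiction and then carries a minimum through a double sum. We use only that, when arm $k$ is chosen, either its index is above a threshold or the index of arm $*$ is below it. The minimum in $H_k$ just tells us which index of arm $k$ to look at. Lemma~\ref{lem:peel} and the closing numerical check have no counterpart in \cite{rk}. They arise because we account for the random sample sizes.

Third, a union bound over the pooled sample size in each episode would lose a factor that grows with $J$. We avoid this by a simple observation. Arm $*$ is pulled at the start of every episode, so each pair $(s,S_*)$ occurs at most once in the whole run. A single sum over these pairs therefore pays for all episodes.

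\section{A TWO-ARMED COUNTEREXAMPLE}

This section shows that the constant has to change near $\alpha=1$. It is not used in the proof of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. If $1<\alpha<2$ and \eqref{eq:bound} holds with a constant $C$ on all instances satisfying Assumption~\ref{as}, then $C\ge c_0(\alpha-1)^{-5/2}$. In particular, \cite[Theorem 1]{rk} is false for all $\alpha$ sufficiently close to $1$.
\end{theorem}
\begin{proof}
Take $K=2$, $n=2\lceil e^{2/\eta}\rceil$, $\Delta=1/(2n)$ and $\epsilon=\Delta/4$. In every episode, arm $1$ is Bernoulli$(\frac12)$ and arm $2$ pays the constant $\frac12-\Delta$. Then $H_2\le4/\Delta^2$ for all $J$. We show that, for small $\eta$,
\begin{equation}\label{eq:goal}
\E[N_2^j(jn)]\ge c\,\eta^{-5/2}\quad\text{for every }j.
\end{equation}
Here and below, $c$ and $c'$ are positive absolute constants that may change from line to line. Dividing \eqref{eq:bound} by $J\Delta$ and letting $J\to\infty$ then gives $C\ge c\eta^{-5/2}$. The initial pulls give $C\ge1$ in the same way, which covers the remaining $\eta<1$.

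\emph{Starving the best arm.} Fix an episode. Generate in advance the rewards $X_1,X_2,\dots$ of the successive pulls of arm $1$ in that episode. Then $V_m=\sum_{i\le m}(1-2X_i)$ is a simple random walk. Fix an integer $x\in[e^{1/\eta},e^{2/\eta}]$, and let
\[
z=2h_{2x},\qquad\tau=\inf\{m\ge1:V_m>z\sqrt m+1\}.
\]
Both $z^2$ and $\log x$ lie between $1/\eta$ and $c'/\eta$, and $e^{-z^2/2}=(2x)^{-\alpha}\ge c/x$.

Suppose that $\tau\le x$. At any decision with $s\le2x$ and $N_1^j=\tau$, the local index of arm $1$ is at most
\[
\frac12-\frac{V_\tau}{2\tau}+\frac z{2\sqrt\tau}<\frac12-\frac1{2\tau}<\frac12-\Delta .
\]
Both indices of arm $2$ are at least $\frac12-\Delta$. Hence arm $1$ receives at most $\tau\le x$ of the first $2x$ pulls, and
\begin{equation}\label{eq:starve}
\Pr\{N_2^j(jn)\ge x\}\ge\Pr\{\tau\le x\}.
\end{equation}

\emph{The crossing probability.} Let $Y$ be the sum of $1/m$ over all $m\in[x]$ with $V_m>z\sqrt m+2$. The moderate deviation theorem for the binomial distribution \cite[Sec.~VII.6]{feller} states that
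\[
\Pr\{V_m>y\sqrt m\}\sim\frac{e^{-y^2/2}}{y\sqrt{2\pi}}\quad\text{whenever }y\to\infty\text{ and }y^3/\sqrt m\to0 .
\]
We apply it for $\sqrt x\le m\le x$ with $y=z+2/\sqrt m$. As $\eta\to0$, its hypotheses hold and $y^2-z^2\to0$, uniformly in $x$ and $m$. So for small $\eta$,
\begin{equation}\label{eq:EY}
\E[Y]\ge c\,(\log x)\,e^{-z^2/2}/z\ge c\,\eta^{-1/2}/x .
\end{equation}

Only terms with $m>\tau$ contribute to $Y$, and $V_\tau\le z\sqrt\tau+2$. Condition on the walk up to a time $\tau\le x$. By Hoeffding's bound $\Pr\{V_i\ge u\}\le e^{-u^2/(2i)}$, a term $m>\tau$ contributes with probability at most
\[
\exp\Big(-\frac{z^2(\sqrt m-\sqrt\tau)^2}{2(m-\tau)}\Big)\le\exp\Big(-\frac{z^2(m-\tau)}{8m}\Big).
\]
Splitting the sum at $m=2\tau$, we find that the conditional mean of $Y$ is at most
\[
\frac1\tau\sum_{i\ge1}e^{-z^2i/(16\tau)}+e^{-z^2/16}\log x\le\frac{16}{z^2}+e^{-z^2/16}\log x\le c'\eta .
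\]
Thus $\E[Y]\le c'\eta\Pr\{\tau\le x\}$, and \eqref{eq:EY} gives $\Pr\{\tau\le x\}\ge c\eta^{-3/2}/x$. Summing \eqref{eq:starve} over the integers $x\in[e^{1/\eta},e^{2/\eta}]$ proves \eqref{eq:goal}.
\end{proof}

\section{CONCLUSION}

One threshold and one maximal inequality give the regret bound of Rahul and Katewa for all $\alpha\ge2$. For $1<\alpha<2$ their logarithmic term remains valid, while the best per-episode constant has order $(\alpha-1)^{-5/2}$. We have not determined how far below $2$ the original constant $\frac{\alpha+3}{\alpha-1}$ continues to hold.

\section*{APPENDIX: Proof of Theorem \ref{thm:upper}}

Fix a sub-optimal arm $k$, and write $H=H_k$ and $\ell=\alpha\log n=2h_n^2$. By \eqref{eq:regret}, it suffices to show that $\E[S_k(Jn)]\le2\ell H+JC(\alpha)$. Since $S_k(Jn)\le J(n-1)$, we may assume that $n>C(\alpha)+1$.

Let $w\ge1$ be an integer, to be chosen below. The initial pull and the decisions with $2\le s\le w$ account for at most $w$ pulls of arm $k$ per episode. Put $\delta=1/(5\sqrt H)$. If a decision $(j,s)$ with $s>w$ selects arm $k$, then $q_k\ge q_*$. So at least one of the following holds:
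\[
\text{(A)}\ \ q_k\ge\mu_*^j-\delta,\qquad
\text{(B)}\ \ q_{2*}<\mu_*^j-\delta,\qquad
\text{(C)}\ \ q_{1*}<\mu_*^j-\delta .
\]
We use \eqref{eq:index} to count the pulls of arm $k$ of each type.

\emph{Type (A).} If $H=(\Delta_k^{\min}-2\epsilon)^{-2}$, then $\Delta_k^j-2\epsilon-\delta\ge4\delta$, and the pooled index gives
\[
M_k\ge4\delta S_k-h_n\sqrt{S_k}.
\]
Otherwise $H=\sum_j(\Delta_k^j)^{-2}$. Then $\delta\le\Delta_k^j/5$, and the local index gives
\[
M_k^j\ge\tfrac45\Delta_k^jN_k^j-h_n\sqrt{N_k^j}.
\]
Each pull of arm $k$ increases its counts, so no sample size is used twice in a record. Apply Lemma~\ref{lem:count}(a) once in the first case, and once per episode in the second. In both cases the expected number of these pulls is at most $\frac{25}{16}H(0.75\ell+1.29)$.

\emph{Type (B).} Here $-M_*\ge\delta S_*+h_s\sqrt{S_*}$. For fixed $s$, the value of $S_*$ at decision $(j,s)$ is strictly increasing in $j$. So Lemma~\ref{lem:count}(b), applied once for each $s$, bounds the expected number of these pulls by
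\[
\frac D{4\delta^2}=\frac{25}4HD,\qquad\text{where }D\triangleq\sum_{w<s<n}\frac1{\alpha s^\alpha\log s}.
\]

\emph{Type (C).} Here $-M_*^j\ge h_s\sqrt{N_*^j}$ and $1\le N_*^j\le s-1$. By Lemma~\ref{lem:peel}, the expected number of these pulls is at most $f(\alpha)$ per episode.

Adding the counts gives
\[
\E[S_k(Jn)]\le\tfrac{25}{16}H\,(0.75\ell+1.29+4D)+J\,(w+f(\alpha)).
\]

\emph{Constants.} Take $w=1$ for $\alpha>3$, $w=2$ for $2\le\alpha\le3$, and $w=\lceil12\eta^{-5/2}\rceil$ for $\alpha<2$. In each case $w+f(\alpha)\le C(\alpha)$, and in particular $w<n$. Since $\frac{25}{16}(0.75+0.53)=2$, it only remains to check that
\begin{equation}\label{eq:check}
1.29+4D\le0.53\,\ell .
\end{equation}

Let $\alpha\ge2$. We have
\[
\sum_{s\ge3}\frac1{s^2\log s}\le\frac1{9\log3}+\frac1{16\log4}+\frac1{25\log5}+\frac1{5\log6}<0.3 .
\]
Hence $D<0.15$ if $\alpha\le3$, and $D<\frac13\big(\frac1{8\log2}+0.1\big)<0.15$ if $\alpha>3$. The condition $n>2+4/\eta$ forces $n\ge6,5,4,3$ for $\alpha$ in $[2,\frac73]$, $(\frac73,3]$, $(3,5]$, $(5,\infty)$, respectively. So $n^\alpha\ge36$, and \eqref{eq:check} follows from $1.89<0.53\log36$.

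Let $\alpha<2$, and put $u=\log w\ge2.48-2.5\log\eta\ge2.48$. Then
\[
\alpha^2w^\eta u\ge(1+2\eta)(1+\eta u)u\ge u+10\eta\ge2.48+2.5(4\eta-\log\eta)>8,
\]
because $4\eta-\log\eta\ge1+\log4$. Therefore
\[
4D\le\frac{4\log(n/w)}{\alpha w^\eta u}\le0.53\,\alpha\log(n/w).
\]
Adding $1.29\le0.53\,\alpha\log w$ gives \eqref{eq:check}. \qed

\end{document}
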